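# A Short Proof of Efficient Long-Horizon Exploration in Volume-MCTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Schramm and Boularias bound the probability that Volume-MCTS reaches a distant state by an incomplete Gamma function. We replace their integral recurrence for hitting times with a single elementary induction on the number of expansions, and obtain the same bound with the same constant. The printed theorem omits two conditions: a margin between successful transitions and the boundary of the target ball, which its proof uses, and at least as many expansions as trajectory steps. We show that the statement is false if either condition is dropped, and we prove it under a weaker margin condition than the original argument needs.

## 1 Introduction

Volume-MCTS (Schramm and Boularias, 2024, henceforth SB) is a form of Monte Carlo tree search (MCTS) that favors nodes in sparsely explored regions. Its main guarantee, Theorem 3 of SB, concerns a "$\delta$-controllable" trajectory $s_0,\dots,s_L$. It asserts that $N$ expansions reach the $\delta$-ball around $s_i$ with probability at least

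$$
1-\frac{\Gamma\!\left(i,\ \tfrac12\,|\mathcal B_{\delta/5}|\,\sigma\delta^{d_A}\,c(1-\gamma)\big(\sqrt N-c(1-\gamma)\big)\right)}{\Gamma(i)}. \tag{1}
$$

The notation is recalled below. The bound implies that $O(i^2)$ expansions suffice to travel $i$ steps.

The only earlier proof we know of is the original one. It estimates the waiting time between consecutive balls by a three-case integral and proves a comparison lemma for hitting-time distributions. It then differentiates and solves an integral recurrence. None of these steps is needed.

This paper makes three contributions. **(1)** We give a short, self-contained proof of the bound, in which the Gamma function is checked directly against a two-term recurrence. **(2)** We show that the printed statement cannot be proved verbatim, because it is false. Our theorem adds the two missing conditions and leaves the bound unchanged. **(3)** We identify two cases that need no margin assumption: one-dimensional state spaces, and continuous dynamics if $\sigma$ may be decreased.

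## 2 Definitions

Consider a Markov Decision Process with state space $S$, action space $A$ of dimension $d_A$, deterministic transition function $\mathcal T$, and discount factor $\gamma<1$. The space $S$ carries a metric $\rho$ and a Borel probability measure $\mu$, called volume. The open ball of radius $r$ about $s$ is $\mathcal B_r(s)$.

For a trajectory $s_0,\dots,s_L$, put $|\mathcal B_r|=\min_j\mu(\mathcal B_r(s_j))$. We call the setting *Euclidean* if $S\subset\mathbb R^k$ has the Euclidean metric and normalized Lebesgue measure, and contains the full $\delta$-ball about each $s_j$.

**Node expansion:** The tree starts with one node, at $s_0$. Let $\operatorname{Vol}(n)$ be the volume of the set of states whose nearest node is $n$. Ties are broken by a fixed rule, so these volumes sum to 1. Expansion number $t$ selects node $n$ with probability

$$
d_t(n)=\frac{\lambda\operatorname{Vol}(n)}{\alpha-\mathcal V(n)},\qquad \lambda=\frac{c}{\sqrt t}.
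$$

Here $c>0$ is a constant, $\alpha$ makes $d_t$ a probability distribution, and nodes of volume zero are not selected. The value estimates $\mathcal V(n)\in[0,\frac1{1-\gamma}]$ may depend on the whole history. If the selected node has state $x$, a fresh action $a$ is drawn from a policy $\pi_\theta(\cdot\mid x)$ and a child is added at $\mathcal T(x,a)$. A set is *reached* once it contains the state of a node.

This is the idealized algorithm for which SB prove their guarantee (their Appendix C.2.4). Their implementation approximates it with a k-d tree.

**Gamma functions:** For integers $j\ge1$ and real $x\ge0$, let

$$
g_j(x)=\frac{e^{-x}x^{j-1}}{(j-1)!},\qquad G_j(x)=\int_0^x g_j(y)\,dy=1-\frac{\Gamma(j,x)}{\Gamma(j)},
$$

and let $G_0=1$. Integration by parts and the bound $e^{-y}\le1$ give, respectively,

$$
G_{j-1}-G_j=g_j,\qquad G_j(x)\le \frac{x^j}{j!}. \tag{2}
$$

## 3 Background

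### 3.1 MCTS as Regularized Policy Optimization

Grill et al. (2020) interpret the selection rules of MCTS as approximate solutions of a regularized objective. SB move the regularizer from the policy to the state occupancy measure and obtain $d_t$ as the optimizer. The lower bound on $d_t$ in Step 1 below is their Lemma 7, which we reprove.

### 3.2 Sampling-based Motion Planning

When all values are equal, $d_t=\operatorname{Vol}$, which is the selection rule of Rapidly-exploring Random Trees (RRT). Kleinbort et al. (2019) analyze RRT by following the tree through a chain of balls. They show that a node in $\mathcal B_{2\delta/5}(s)$ forces the nodes in $\mathcal B_\delta(s)$ to have total volume at least $|\mathcal B_{\delta/5}|$. Zhong et al. (2026, Lemma 1) state this for a general inner radius. We use the same triangle inequality but retain the whole ellipsoid it provides. Such ellipsoids appear, for a different purpose, in Gammell et al. (2014).

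Lemma 5 of SB also assumes a node in $\mathcal B_{2\delta/5}(s)$, but their Corollary 2 applies it to a node anywhere in $\mathcal B_\delta(s)$. This is where the margin condition is lost. A related problem with equal radii was repaired in the RRT analysis by letting the radii grow (Kleinbort et al., 2023), an idea we borrow in Section 4.3.

### 3.3 Fitness Levels

Tracking the furthest ball reached is standard in motion planning, and is an instance of the fitness-level method for randomized search (see Doerr, 2018). These arguments usually end in a comparison with independent trials. That comparison does not by itself give (1), which is a Poisson tail, since a count of $N$ trials is bounded and cannot dominate a Poisson variable. The new ingredient here is the induction in Step 3.

## 4 Guarantees

### 4.1 Exploration Efficiency

**Definition 1. $(\delta,r)$-controllable:** Let $0<r\le\delta$. A trajectory $s_0,\dots,s_L$ is $(\delta,r)$-controllable with constant $\sigma>0$ if, for every $j<L$ and $x\in\mathcal B_\delta(s_j)$, an action $a\sim\pi_\theta(\cdot\mid x)$ satisfies $\mathcal T(x,a)\in\mathcal B_r(s_{j+1})$ with probability at least $\sigma\delta^{d_A}$.

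The $\delta$-controllability of SB asks for action sets $A_j$ of measure at least $\sigma\delta^{d_A}$ with $\mathcal T(\mathcal B_\delta(s_j)\times A_j)\subset\mathcal B_\delta(s_{j+1})$. As in their proof, "measure" means sampling probability. Their definition therefore gives $r=\delta$, whereas their Lemma 5 needs $r=2\delta/5$.

We write $b=c(1-\gamma)$ and $p=\sigma\delta^{d_A}$, and set

$$
E(x,s)=\{y\in S:\rho(y,x)+\rho(y,s)<\delta\},\qquad
v=\inf_{j<L,\ x\in\mathcal B_r(s_j)}\mu\big(E(x,s_j)\big).
$$

**Theorem 1.** *Let $s_0,\dots,s_L$ be $(\delta,r)$-controllable. Let $1\le i\le L$, $N\ge i$ and $N>b^2$. Then $\mathcal B_r(s_i)$, and hence $\mathcal B_\delta(s_i)$, is reached within $N$ expansions with probability at least*

$$
G_i(\Lambda),\qquad \Lambda=\tfrac12\,vpb\,(\sqrt N-b).
$$

*Moreover $v\ge|\mathcal B_{\delta/5}|$, so that (1) holds, in each of these cases:*

*(a) $r\le 3\delta/5$;*

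*(b) the setting is Euclidean and $r\le 9\delta/10$;*

*(c) the setting is Euclidean of dimension one, with any $r\le\delta$.*

For $N\le b^2$ there is nothing to prove, as SB take the bound to be zero there.

**Proof:**

*Step 1: Selecting a node.* Both $d_t$ and $\operatorname{Vol}$ sum to 1 over the nodes of positive volume. So some node $m$ has $d_t(m)\ge\operatorname{Vol}(m)>0$, which gives $\alpha-\mathcal V(m)\le\lambda$. Hence $\alpha-\mathcal V(n)\le\lambda+\frac1{1-\gamma}$ for every $n$, and

$$
d_t(n)\ge\frac{b}{b+\sqrt t}\operatorname{Vol}(n).
$$

*Step 2: Advancing one ball.* Suppose that before expansion $t$ there is a node at $x\in\mathcal B_r(s_j)$, where $j<i$. If $y\in E(x,s_j)$ and the node nearest to $y$ is at $z$, then

$$
\rho(z,s_j)\le\rho(z,y)+\rho(y,s_j)\le\rho(x,y)+\rho(y,s_j)<\delta .
$$

The nodes in $\mathcal B_\delta(s_j)$ therefore have total volume at least $v$. Conditionally on any such history, expansion $t$ adds a node in $\mathcal B_r(s_{j+1})$ with probability at least

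$$
\frac{vpb}{b+\sqrt t}=\frac{2\Lambda}{(\sqrt N-b)(b+\sqrt t)}\ge\frac{8\Lambda}{(\sqrt N+\sqrt t)^2}\ge\frac{4\Lambda}{N+t}=:q_t .
$$

Both inequalities are AM–GM. In particular $q_t\le1$.

Let $X_t$ be the largest $j\le i$ such that $\mathcal B_r(s_j)$ has been reached after $t$ expansions, and let $u_t(j)=P(X_t\ge j)$. Since $X_t$ never decreases, for $1\le j\le i$ we have

$$
u_t(j)\ge u_{t-1}(j)+q_t\,P(X_{t-1}=j-1)=(1-q_t)\,u_{t-1}(j)+q_t\,u_{t-1}(j-1). \tag{3}
$$

This remains true if $q_t$ is replaced by a smaller number.

*Step 3: Induction.* Put $h=\Lambda/N$. We show by induction on $t\le N$ that

$$
u_t(j)\ge G_j(th)\qquad\text{for } 0\le j\le\min(t,i).
$$

The case $t=N$, $j=i$ is the desired bound. For $j=0$ both sides equal 1.

For $j=t\ge1$, iterate (3) and use $q_\ell=\frac{4hN}{N+\ell}\ge\frac{4ht}{t+\ell}$. Together with $\binom{2t}{t}\le 4^t$ and (2), this gives

$$
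u_t(t)\ge q_1\cdots q_t\ge\frac{(th)^t}{t!}\cdot\frac{4^t}{\binom{2t}{t}}\ge G_t(th).
$$

It remains to pass from $t$ to $t+1\le N$ when $1\le j\le\min(t,i)$. Since $2h\le q_{t+1}\le1$, inequality (3), the induction hypothesis and (2) give

$$
u_{t+1}(j)\ge(1-2h)\,G_j(th)+2h\,G_{j-1}(th)=G_j(th)+2h\,g_j(th).
$$

For $0\le w\le1$ we have $g_j((t+w)h)\le(1+w/t)^{j-1}g_j(th)\le e^w g_j(th)$. Integrating over $w$,

$$
G_j((t+1)h)\le G_j(th)+(e-1)\,h\,g_j(th).
$$

As $e-1<2$, the induction is complete.

*Step 4: The value of $v$.* Let $x\in\mathcal B_r(s_j)$. The triangle inequality gives $E(x,s_j)\supset\mathcal B_{(\delta-r)/2}(s_j)$, which proves (a). In the Euclidean setting, $E(x,s_j)$ is an ellipsoid with foci $x$ and $s_j$. One semi-axis is $\delta/2$, which proves (c). The others are at least $\frac12\sqrt{\delta^2-r^2}$, and this exceeds $\delta/5$ in case (b). ∎

**Corollary 1.** *If the trajectory is $(\delta,r)$-controllable and $v>0$, then $\mathcal B_\delta(s_i)$ is reached with probability greater than $1/2$ once*

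$$
N\ge\Big(b+\frac{2i}{vpb}\Big)^2 .
$$

**Proof:** Such an $N$ satisfies $N>b^2$, $N\ge 8i/(vp)\ge i$ and $\Lambda\ge i$. The median of the distribution $G_i$ is at most $i-1+\ln2$ (Choi, 1994), so $G_i(\Lambda)>1/2$. ∎

This is the $O(i^2)$ rate. Corollary 1 of SB prints the volume and action probability in the numerator, but inverting (1) puts them in the denominator.

### 4.2 Counterexamples to the Printed Statement

**Proposition 1.** *Neither added condition can be dropped.*

*(a) Fix $c$ and $\gamma$. For every sufficiently large $N$, there is a planar problem with a trajectory $s_0,s_1,s_2$, $\delta$-controllable in the sense of SB, for which (1) fails at $i=2$.*

*(b) If $N<i$, then (1) can fail even when the trajectory is $(\delta,r)$-controllable for every $r\le\delta$.*

**Proof:** For (a), we place a node just inside $\mathcal B_\delta(s_1)$ and two nodes just outside it. The outer nodes confine the Voronoi region of the inner one to a thin strip, so it is rarely expanded. For (b), $N$ expansions cannot create a node of depth greater than $N$. Appendix A.1 gives the constructions.

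### 4.3 Extension to Continuous Dynamics

The definition of SB asks only that some $\sigma$ exist, and every smaller positive value then qualifies too. For continuous dynamics this freedom can replace the margin assumption.

**Proposition 2.** *Suppose the setting is Euclidean, $\mathcal T$ is continuous, and actions are drawn from a fixed Borel probability measure on $A\subset\mathbb R^{d_A}$. Let $s_0,\dots,s_L$ be $\delta$-controllable in the sense of SB, with open balls and constant $\sigma$. Then there is $\sigma'\in(0,\sigma]$ such that (1), with $\sigma'$ in place of $\sigma$, holds whenever $1\le i\le L$, $N\ge i$ and $N>b^2$.*

**Proof:** Compactness supplies a margin at each step. See Appendix A.2.

The constant $\sigma'$ depends on the dynamics and on the whole trajectory, so this gives no rate that is uniform in $L$.

## 5 Conclusion

The exploration bound for Volume-MCTS follows from a lower bound on the selection probability, a triangle inequality and one induction. The argument keeps the original constant. In Euclidean spaces it allows transitions to land within $9\delta/10$ of the trajectory, where the original argument needs $2\delta/5$. With no margin at all, the bound is true on the line and false in the plane. As in SB, the guarantee concerns exact Voronoi volumes, and we make no claim about the k-d tree implementation.

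## A Proofs

The proof of Theorem 1 does not use this appendix.

### A.1 Counterexamples (Proposition 1)

Let $S=[-5,5]^2$ with normalized area, and draw actions uniformly from $A=[0,1]$. Set all rewards and values to zero, so that $d_t=\operatorname{Vol}$. Take $\delta=1$ and

$$
s_0=(-3,0),\qquad s_1=(0,0),\qquad s_2=(3,0).
$$

**(a)** Given $N$, let $\varepsilon=1/(4N)$ and choose $\xi$ with $\sqrt{1-\varepsilon^2}<\xi<1$. The point $x=(\xi,0)$ lies strictly inside the unit circle, and the points $z_\pm=(\xi,\pm\varepsilon)$ lie strictly outside it. For $\|s\|\le1$, set $\mathcal T(s,a)=s_2$. For $\|s\|>1$, set

$$
\mathcal T(s,a)=
\begin{cases}
z_+ & 0\le a<2/5,\\
x & 2/5\le a\le3/5,\\
z_- & 3/5<a<1,\\
s_1 & a=1.
\end{cases}
$$

Then $s_0,s_1,s_2$ is a trajectory. It is $\delta$-controllable with $\sigma=1/5$, $A_0=[2/5,3/5]$ and $A_1=A$, whether balls are taken open or closed.

Almost surely the action $1$ is never drawn, so $\mathcal B_1(s_2)$ can be reached only by expanding a node at $x$. Until $x$ appears, new states are independent draws from $z_+,z_-,x$ with probabilities $\frac25,\frac25,\frac15$. Both $z_+$ and $z_-$ thus appear before $x$ with probability $\frac45\cdot\frac23=\frac8{15}$.

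Once both are present, every point whose nearest node is at $x$ lies in the strip $\{(y_1,y_2):|y_2|\le\varepsilon/2\}$, which has volume $\varepsilon/10$. Each later expansion therefore selects a node at $x$ with probability at most $\varepsilon/10$. By a union bound,

$$
P\big(\mathcal B_1(s_2)\text{ is reached within }N\text{ expansions}\big)\le\frac7{15}+\frac{N\varepsilon}{10}=\frac{59}{120}<\frac12 .
$$

The constants $|\mathcal B_{1/5}|=\pi/2500$ and $\sigma=1/5$ do not depend on $N$. Hence (1) tends to 1 as $N\to\infty$, and it fails for every sufficiently large $N$.

**(b)** Keep the rule for $\|s\|\le1$, and set $\mathcal T(s,a)=s_1$ for all $a$ when $\|s\|>1$. The trajectory is now $(1,r)$-controllable for every $r\le1$, with $\sigma=1$. One expansion cannot reach $\mathcal B_1(s_2)$. Yet (1) is positive for $i=2$ and $N=1$ whenever $b<1$. ∎

### A.2 Continuous Dynamics (Proposition 2)

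By inner regularity, choose compact sets $A_j'\subset A_j$ of probability at least $p/2$. We define radii $r_j<\delta_j<\delta$ recursively, starting from $r_0=\delta/2$.

Given $r_j<\delta$ with $j<L$, let $\delta_j=(r_j+\delta)/2$. The set $\mathcal T\big(\overline{\mathcal B_{\delta_j}(s_j)}\times A_j'\big)$ is a compact subset of the open ball $\mathcal B_\delta(s_{j+1})$. It therefore lies in $\mathcal B_{r_{j+1}}(s_{j+1})$ for some $r_{j+1}\in(0,\delta)$.

Steps 1–3 of the proof of Theorem 1 apply unchanged with radii $(\delta_j,r_j)$ at $s_j$ and with $p/2$ in place of $p$. By the first inclusion in Step 4, we may replace $v$ by

$$
v'=\min_{j<L}\mu\big(\mathcal B_{(\delta_j-r_j)/2}(s_j)\big)>0 .
$$

Choose $\sigma'\in(0,\sigma]$ with $|\mathcal B_{\delta/5}|\,\sigma'\delta^{d_A}\le v'p/2$. Since $G_i$ is increasing, (1) holds with $\sigma'$. ∎
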